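\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{L_{\mathrm{conv}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\newtheorem*{maintheorem}{Main theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{A short proof that wide and deep neural networks can be trained in logarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zlokapa, Neven and Lloyd showed that a quantum computer can train a wide and
deep fully-connected network on $n$ examples, up to $O(1/n)$ error, in time
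polylogarithmic in $n$, provided that state preparation and readout are
efficient. Their proof imports an analysis of how correlations decay with
depth. We give a self-contained proof that needs no decay estimate. Each layer
contributes a bounded amount to an off-diagonal element of the neural tangent
kernel, while the average contribution to a diagonal element is exponential in
the depth. These two elementary inequalities imply the original element,
conditioning and approximation bounds. The running time then follows from
Chebyshev's inequality, without a quantum linear solver. The hypothesis on
state preparation is not needed, and the readout can be performed classically.
\end{abstract}

\maketitle
\setcounter{secnumdepth}{0}

Quantum algorithms for linear systems~\cite{hhl,cks} can run in time
polylogarithmic in the dimension, but only if the matrix is well-conditioned and
the input and output are accessible~\cite{aaronson}. Wide neural networks are a
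natural source of such systems. Consider the network
\begin{align}
f(\bx)=\mathbf{w}\cdot\tfrac{1}{\sqrt m}\,\sigma\Big(W_L\cdots
\tfrac{1}{\sqrt m}\,\sigma(W_1\bx)\cdots\Big)
\end{align}
with $L$ hidden layers of width $m$ and standard Gaussian initial weights. As
$m\to\infty$, gradient descent on the squared loss becomes regression with the
\emph{neural tangent kernel} (NTK) $k$~\cite{jacot,lee,arora}. After training on
examples $(\bx_i,y_i)_{i=1}^n$, the mean output at a test point $\bx_*$ is
\begin{align}
\label{eq:output}
\E[f(\bx_*)]=\bk_*^TK^{-1}\by,\qquad
K_{ij}=k(\bx_i,\bx_j),\quad(\bk_*)_i=k(\bx_*,\bx_i).
\end{align}

Zlokapa, Neven and Lloyd~\cite{znl} proved that, at logarithmic depth, $K$ can be
replaced by a sparse or diagonal matrix with $O(1/n)$ error, and they derived a
quantum algorithm for Eq.~\ref{eq:output}. The analytic core of their proof is a
bound on the elements of $K$ due to Agarwal, Awasthi and Kale~\cite{aak}. That
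bound is obtained by following the correlation of two inputs through the layers
in two regimes, above and below $1/2$, and then transferring the resulting decay
to the NTK. Ref.~\cite{znl} adds a comparison of depth thresholds, a case
analysis on the separation of the inputs and a perturbation theorem for inverses.
Its algorithm combines coherent amplitude and median estimation, a post-selected
kernel state, a linear solver and an interference measurement.

Our observation is that \emph{the decay of correlations is not needed}. The NTK
is a sum of $L+1$ terms. For inputs with inner product $\rho$, each term is at
most $|\rho|/(1-|\rho|)$ in magnitude, whatever the depth. For identical inputs
the terms form a growing geometric progression. Comparing the two sums takes a
few lines (Lemma~\ref{lem:key}), and the result implies the element bounds of
both Refs.~\cite{znl,aak}. We then replace the chain of quantum subroutines by an
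average over randomly chosen training examples.

Several ingredients come from earlier work. Xiao, Pennington and
Schoenholz~\cite{xps} found, by asymptotic analysis near a fixed point, that the
diagonal of the NTK grows exponentially and dominates in the chaotic phase.
Martens et al.~\cite{dks} study the layerwise terms of the NTK through the
correlation maps of subnetworks and their derivatives. The power series of the
correlation map is due to Daniely, Frostig and Singer~\cite{dfs}, and Liang and
Tran-Bach~\cite{ltb} interpret its iterates as probability generating functions.
Joudaki et al.~\cite{jdb,jh} avoid the two regimes for the correlation itself by
proving that $|\rho|/(1-|\rho|)$ contracts at each layer. The same ratio appears
below, but we do not use the contraction. The diagonal approximation and the use
of row sums are from Ref.~\cite{znl}, and our readout is the inner product
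estimator of Tang~\cite{tang} for a vector whose entries have equal magnitude.
What we add is the direct, non-asymptotic bound of Lemma~\ref{lem:key} and the
short route from it to the full theorem.

\section{Neural tangent kernel framework}

We work in the setting of Ref.~\cite{znl}. There are $n\ge2$ unit vectors
$\bx_i\in\mathbb{R}^d$ with labels $y_i=\pm1$. Their separations are
$\delta_{ij}=1-|\bx_i\cdot\bx_j|$, and we assume
$\delta=\min_{i\ne j}\delta_{ij}>0$. For $X\sim\mathcal N(0,1)$, the activation
function satisfies
\begin{align}
\label{eq:norm}
\E[\sigma(X)]=0,\qquad\E[\sigma(X)^2]=1,\qquad
\mu:=1-\big(\E[X\sigma(X)]\big)^2>0,
\end{align}
and $\E[\sigma'(X)^2]<\infty$, so that the NTK is finite. The relevant depth is
\begin{align}
\Lc=\frac{8\log(n/\delta)}{\mu}.
\end{align}

A \emph{truncation} $\tilde K$ is any symmetric matrix obtained from $K$ by
setting some off-diagonal elements to zero. Keeping none of them gives the
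diagonal NTK, keeping $O(\log n)$ per row gives the sparsified NTK, and keeping
all of them gives $K$. One argument covers all three.

Running times are stated for fixed $\sigma$ and $d$; Remark~\ref{rem:d} treats
large $d$. The data and the truncation pattern are stored beforehand in a quantum
random access memory (QRAM), and a query costs $O(\log n)$. Arithmetic operations
cost $O(1)$, as do evaluations of the dual activation $\hat\sigma$
(Eq.~\ref{eq:dual}) and its derivative.

The main result of Ref.~\cite{znl} is spread over several statements. We collect
them here in a slightly stronger form. The symbol $\|\cdot\|$ denotes the
Euclidean or spectral norm.

\begin{maintheorem}
Let $L\ge\Lc$, let $\tilde K$ be any truncation of $K$, and let $\bx_*$ be any
unit vector. Put $\bv=\tilde K^{-1}\by$ and
$\ket{v}=\sum_iv_i\ket{i}/\|\bv\|$.
\begin{enumerate}
\item[(a)] \emph{Matrix elements.} The diagonal elements of $K$ are equal, and
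for $i\ne j$,
\[
\frac{|K_{ij}|}{K_{11}}\le\frac{1-\delta_{ij}}{\delta_{ij}}
\Big(\frac{\delta}{n}\Big)^2\le\frac1{n^2}.
\]
\item[(b)] \emph{Conditioning and approximation.} The matrix $\tilde K$ is
positive definite, and
\[
\kappa(\tilde K)\le\frac{1+1/n}{1-1/n},\qquad
\frac{\|\tilde K^{-1}-K^{-1}\|}{\|K^{-1}\|}\le\frac1n,\qquad
\big|\bk_*^T\bv-\E[f(\bx_*)]\big|\le\frac{2}{n-1}.
\]
\item[(c)] \emph{Training.} A quantum state within distance $2/n$ of $\ket{v}$
can be prepared in expected time $O(\log n)$.
\item[(d)] \emph{Readout.} Suppose that $\delta=\Omega(1/\mathrm{poly}\,n)$ and
$L=\Theta(\Lc)$. For any $0<\epsilon\le1$, the output $\bk_*^T\bv$ can be
estimated within $\epsilon\|\bk_*\|\|\bv\|$, with probability at least $3/4$, in
time $O(\epsilon^{-2}\log n)$.
\end{enumerate}
\end{maintheorem}

Part~(a) contains both element bounds of Ref.~\cite{znl}, namely
$(\delta/(\delta_{ij}n))^2$ for $\delta_{ij}<1/2$ and $(\delta/n)^2$ for
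$\delta_{ij}\ge1/2$. Part~(b) contains its bound on the condition number $\kappa$
and its two convergence theorems. The proof also shows how the error bound
improves as more elements are kept (Eq.~\ref{eq:inverse}). All four parts are
proved in the Supplementary Information, where the only facts we import are the
standard formulas for the NTK.

\section{Quantum algorithm}

The predicted class of $\bx_*$ is the sign of the overlap
$\gamma=\bk_*^T\bv/(\|\bk_*\|\|\bv\|)$. The algorithm of Ref.~\cite{znl} finds
this sign from $O(1/\gamma^2)$ measurements. Each one consumes a copy of
$\ket{v}$ and a post-selected state proportional to $\bk_*$. The total time is
polylogarithmic under two hypotheses on the data: both $1/\gamma^2$ and the cost
of post-selection must be polylogarithmic.

Algorithm~\ref{alg} needs only the first hypothesis. An estimate with the
accuracy in part~(d) has the correct sign whenever $\epsilon<|\gamma|$. A lower
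bound $|\gamma|\ge1/\mathrm{polylog}\,n$ therefore gives an end-to-end time of
$O(\mathrm{polylog}\,n)$ for the diagonal, sparsified and exact NTK alike. Taking
the median of $O(\log(1/\Delta))$ runs reduces the failure probability to
$\Delta$.

\begin{algorithm*}[t]
\caption{Training and readout for a wide and deep network.}
\label{alg}
\begin{algorithmic}[1]
\Function{Train}{}
\State Output $\ket{y}=n^{-1/2}\sum_iy_i\ket{i}$
\EndFunction
\Statex
\Function{Readout}{$\bx_*,\epsilon$}
\If{$\epsilon\ge2/n$}
\State Output the mean of $n\,y_i\,k(\bx_*,\bx_i)/K_{11}$ over
$\lceil36/\epsilon^2\rceil$ independent uniform indices $i$
\Else\Comment{There is time to compute the whole matrix}
\State Output $\bk_*^T\sum_{j=0}^{t}(I-\tilde K/K_{11})^j\,\by/K_{11}$, where
$t=\lceil2/(n\epsilon)\rceil$
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm*}

Avoiding the kernel state also closes a gap in the original argument. The
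amplitude encoding lemma of Ref.~\cite{znl} post-selects the last qubit of
$n^{-1/2}\sum_i\ket{i}\big(k_i\ket{0}+\sqrt{1-k_i^2}\ket{1}\big)$ and charges
$O(1/P)$ attempts, where $P=\sum_ik_i^2$. The acceptance probability is $P/n$,
however, so the expected number of attempts is $n/P$. We neither use nor claim
that lemma. Part~(d) gives the stated end-to-end time without it.

\section{Outlook}

The readout in Algorithm~\ref{alg} is classical. In the regime of the theorem,
the speedup in $n$ over gradient descent is thus also available to a randomized
computer with ordinary memory. Our proof does not address the numerical results
of Ref.~\cite{znl}, which concern shallower networks and convolutional
architectures. A quantum linear solver could still be useful for kernels that are
well-conditioned without being close to diagonal, and it would be interesting to
identify architectures that provably have this property.

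\newpage
\begin{center}
\textbf{\Large Supplementary information}
\end{center}
\setcounter{secnumdepth}{3}
\setcounter{section}{0}

\section{Properties of the neural tangent kernel}

\subsection{Preliminaries}

Let $a_0,a_1,\dots$ be the coefficients of $\sigma$ in the orthonormal Hermite
basis. Eq.~\ref{eq:norm} says that $a_0=0$, $\sum_pa_p^2=1$ and $a_1^2=1-\mu$.
For standard Gaussians $X,Y$ with correlation $\rho\in[-1,1]$, the dual
activation is
\begin{align}
\label{eq:dual}
\hat\sigma(\rho):=\E[\sigma(X)\sigma(Y)]=\sum_{p\ge1}a_p^2\rho^p,
\end{align}
and the dual of $\sigma'$ is $\hat\sigma'$~\cite{dfs}. Write $\hat\sigma^{(h)}$
for the $h$-fold composition and put $\rho_h=\hat\sigma^{(h)}(\rho)$, so that
$\rho_0=\rho$. On unit vectors the NTK is
$k(\bx,\bx')=\hat k(\bx\cdot\bx')$, where~\cite{jacot,arora}
\begin{align}
\label{eq:ntk}
\hat k(\rho)=\sum_{h=0}^{L}\rho_h\prod_{j=h}^{L-1}\hat\sigma'(\rho_j).
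\end{align}
In particular $K_{ii}=\hat k(1)$ for every $i$. Since all power series
coefficients are nonnegative, $|\hat k(\rho)|\le\hat k(1)$.

\subsection{Bounding elements of the NTK}

\begin{lemma}[Off-diagonal and diagonal elements]
\label{lem:key}
For every depth $L$ and every $|\rho|<1$,
\begin{align}
|\hat k(\rho)|\le(L+1)\,\frac{|\rho|}{1-|\rho|}
\qquad\text{and}\qquad
\hat k(1)\ge(L+1)(1+\mu)^{L/2}.
\end{align}
\end{lemma}

\begin{proof}
Let $r=|\rho|$. Every iterate of $\hat\sigma$ has the form
$g(t)=\sum_{p\ge1}b_pt^p$ with $b_p\ge0$ and $\sum_pb_p=1$, because composition
preserves this form. Hence $|\rho_h|\le r$ for all $h$, and for $|t|\le r$,
\begin{align}
\label{eq:slope}
|g'(t)|\le\sum_pb_p\,p\,r^{p-1}\le\sum_pb_p\,(1+r+\dots+r^{p-1})\le\frac1{1-r}.
\end{align}
By the chain rule, the $h$th term of Eq.~\ref{eq:ntk} is $\rho_h\,g'(\rho_h)$
with $g=\hat\sigma^{(L-h)}$. Its magnitude is at most $r/(1-r)$, which gives the
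first inequality.\footnote{The formula printed in Ref.~\cite{znl} has
$\hat\sigma'(\rho_{j+1})$ in place of $\hat\sigma'(\rho_j)$. The $h$th term then
becomes $\rho_h\,g'(\rho_{h+1})$, to which Eq.~\ref{eq:slope} applies equally.
The theorem therefore holds with either indexing.}

For the second, let
$\chi=\hat\sigma'(1)=\sum_pp\,a_p^2\ge a_1^2+2(1-a_1^2)=1+\mu$. The
arithmetic--geometric mean inequality gives
$\hat k(1)=1+\chi+\dots+\chi^L\ge(L+1)\chi^{L/2}$.
\end{proof}

\begin{proof}[Proof of part (a)]
Since $1+\mu\ge e^{\mu/2}$ for $0<\mu\le1$, and $L\ge\Lc$, the lemma gives
\begin{align}
\label{eq:ratio}
\frac{|\hat k(\rho)|}{\hat k(1)}\le\frac{|\rho|}{1-|\rho|}\,e^{-\mu L/4}
\le\frac{|\rho|}{1-|\rho|}\Big(\frac{\delta}{n}\Big)^2.
\end{align}
Take $|\rho|=1-\delta_{ij}$ and note that $\delta^2\le\delta_{ij}$.
\end{proof}

\begin{remark}[Comparison with the earlier bound]
Although we do not need it, the bound that Ref.~\cite{znl} imports also follows
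from Lemma~\ref{lem:key}. It states that
$|K_{ij}|/K_{11}\le(1-\mu/2)^{L/2-L_0}$ for $L\ge2L_0$, where $L_0$ is the least
nonnegative integer with $(1+\mu/2)^{L_0}\ge1/(2\delta_{ij})$~\cite{aak}. By
convexity, $1+(1+\mu)^{L_0}\ge2(1+\mu/2)^{L_0}\ge1/\delta_{ij}$, so
$(1-\delta_{ij})/\delta_{ij}\le(1+\mu)^{L_0}$. The lemma then gives
$|K_{ij}|/K_{11}\le(1+\mu)^{-(L/2-L_0)}$, and $(1+\mu)^{-1}\le1-\mu/2$.
\end{remark}

\section{Approximations of the NTK}

Put $A=K/K_{11}$ and $\tilde A=\tilde K/K_{11}$, and let $q\le n-1$ be the
largest number of elements deleted from a row. We write $\|M\|_\infty$ for the
largest absolute row sum of a matrix $M$. This norm is submultiplicative, and it
bounds the spectral norm when $M$ is symmetric.

\begin{proof}[Proof of part (b)]
By part~(a), the bounds
\begin{align}
\label{eq:near}
\|\tilde A-I\|\le\frac1n,\qquad\|A-\tilde A\|\le\frac{q}{n^2}
\end{align}
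hold in both norms. The eigenvalues of $\tilde A$ thus lie in $[1-1/n,1+1/n]$,
which gives positive definiteness and the bound on $\kappa(\tilde K)$. The
geometric series gives $\|\tilde A^{-1}\|\le n/(n-1)$ in both norms, and likewise
for $A$. From the identity
$\tilde K^{-1}-K^{-1}=\tilde A^{-1}(A-\tilde A)K^{-1}$ we obtain, again in both
norms,
\begin{align}
\label{eq:inverse}
\frac{\|\tilde K^{-1}-K^{-1}\|}{\|K^{-1}\|}\le\frac{q}{n(n-1)}\le\frac1n.
\end{align}

It remains to bound the error in the output. At most one index $i$ has
$1-|\bx_*\cdot\bx_i|<\delta/4$. Indeed, for such an index one of $\pm\bx_i$ is at
distance less than $\frac12\sqrt{2\delta}$ from $\bx_*$, whereas
$\|\bx_i\pm\bx_j\|\ge\sqrt{2\delta}$ for $i\ne j$. By Eq.~\ref{eq:ratio}, at
least $n-1$ entries of $\bk_*$ therefore have magnitude at most $4K_{11}/n^2$.
The remaining one has magnitude at most $K_{11}$. Since $4(n-1)\le n^2$, we get
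$\|\bk_*\|_1\le2K_{11}$, and so
\[
\big|\bk_*^T(\tilde K^{-1}-K^{-1})\by\big|
\le2K_{11}\cdot\frac1n\,\|K^{-1}\|_\infty
=\frac2n\,\|A^{-1}\|_\infty\le\frac2{n-1}.\qedhere
\]
\end{proof}

\section{Quantum algorithm}

Let $\bu=\by/K_{11}$. Then $\bu=\tilde A\bv$, so Eq.~\ref{eq:near} gives
\begin{align}
\label{eq:uv}
\|\bu-\bv\|\le\|\bv\|/n.
\end{align}

\subsection{Preparation of the trained state}

\begin{proof}[Proof of part (c)]
Apply Hadamard gates to $\lceil\log_2n\rceil$ qubits and test whether the
register holds one of the $n$ valid indices. The test succeeds with probability
above $1/2$. One query then attaches the phases $y_i$, which gives $\ket{y}$ in
expected time $O(\log n)$. This state is the normalization of $\bu$, so
$\big\|\ket{y}-\ket{v}\big\|\le2\|\bu-\bv\|/\|\bv\|\le2/n$.
\end{proof}

\subsection{Readout}

\begin{proof}[Proof of part (d)]
Horner's rule evaluates Eq.~\ref{eq:ntk} in $O(L)=O(\log n)$ steps. It is thus
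enough to show that \textsc{Readout} is accurate and uses $O(\epsilon^{-2})$
queries, kernel evaluations and arithmetic operations. Write
$R=\|\bk_*\|\|\bv\|$.

Suppose that $\epsilon\ge2/n$. For a uniform index $i$, let $Z=n\,u_i(\bk_*)_i$.
All entries of $\bu$ have the same magnitude, so
\begin{align}
\E[Z]=\bk_*^T\bu,\qquad
\E[Z^2]=\|\bk_*\|^2\|\bu\|^2\le\big(\tfrac32R\big)^2,
\end{align}
where the inequality uses Eq.~\ref{eq:uv}. The mean of
$\lceil36/\epsilon^2\rceil$ samples has standard deviation at most
$\epsilon R/4$. By Chebyshev's inequality, it lies within $\epsilon R/2$ of
$\bk_*^T\bu$ with probability at least $3/4$. Eq.~\ref{eq:uv} also gives
$|\bk_*^T\bu-\bk_*^T\bv|\le R/n\le\epsilon R/2$, so the total error is at most
$\epsilon R$.

Suppose instead that $\epsilon<2/n$, and let $t=\lceil2/(n\epsilon)\rceil$. The
vector $\sum_{j=0}^t(I-\tilde A)^j\bu$ equals $\bv-(I-\tilde A)^{t+1}\bv$, so the
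error is at most $n^{-t-1}R\le R/(nt)\le\epsilon R$. Computing the output takes
$O(n^2)$ queries and kernel evaluations and $O(tn^2)$ arithmetic operations, and
$tn^2\le4n/\epsilon\le8/\epsilon^2$.
\end{proof}

This completes the proof of the theorem. The two remarks below are not used in
it. They show that the dependence on solver precision and on data dimension
obtained in Ref.~\cite{znl} remains available, from the same standard tools.

\begin{remark}[Sparse inversion to higher precision]
Let a Hermitian matrix have at most $s$ nonzero elements per row and condition
number $\kappa$. The algorithm of Ref.~\cite{cks} prepares the normalized
solution of a linear system with this matrix, within error $\eta$, using
$O(s\kappa\,\mathrm{polylog}(s\kappa/\eta))$ queries to the matrix and the
right-hand side, with polylogarithmic overhead in gates. For the sparsified NTK
we have $s=O(\log n)$, and $\kappa\le3$ by part~(b). Under the hypotheses of
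part~(d), $\ket{v}$ can therefore be prepared within any $\eta$ in time
$\mathrm{polylog}(n/\eta)$.
\end{remark}

\begin{remark}[Large data dimension]
\label{rem:d}
The dimension enters only through inner products, each of which takes $O(d)$
queries to compute exactly. If the QRAM supplies amplitude encodings of the data,
a Hadamard test accepts with probability $(1+\bx_*\cdot\bx_i)/2$. Amplitude
estimation finds this probability within $\eta/2$ from $O(1/\eta)$ uses of the
test, with success probability at least $8/\pi^2$~\cite{bhmt}. Taking a median
gives a sampled inner product within $\eta$, except with probability $\Delta$, in
time $O(\mathrm{polylog}(nd/\eta)\log(1/\Delta)/\eta)$. Each sampled kernel value
is then computed at an argument within $\eta$ of the true one. This is the form
in which Ref.~\cite{znl} obtains polylogarithmic dependence on $d$.
\end{remark}

\end{document}
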